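# Flat Directions Provably Make Scalar Quantization Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does a language model lose by storing its weights one number at a time? Finzi et al. (2025) explain the quantizability of LLMs by rotating the weights at random, rounding them to a grid, and treating the loss as a quadratic. We study the same grid on the true loss. We show that a randomly rotated and shifted copy of $\mathbb Z^N$ meets any set of moderate diameter whose volume exceeds $(\pi e/6+\varepsilon)^{N/2}$, with no convexity or smoothness assumed. The constant is sharp, so the classical overhead of 0.2546 bits per parameter is the worst case over all losses. We then show that this overhead *vanishes* for elongated sets, where the plain integer grid is as good as an ideal vector quantizer. Finally, we prove that bounds on the Hessian eigenvalues of a nonconvex loss force its sublevel sets to be both large and elongated, however the eigenvectors turn. Together these results show that MacKay's Occam factor is an achievable code length for scalar quantization, up to an overhead that tends to zero as the spectrum spreads out.

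## 1 Introduction

Compression bounds for large language models (LLMs) require a model that has both a short description and a low training loss. Finzi et al. (2025) obtain one by quantization. To explain why it should exist, they apply a random transformation to the whole weight vector and bound the rounding error by the trace of the square root of the Hessian.

That argument treats the Hessian as a fixed positive semidefinite matrix. In fact it is evaluated at an unknown point which depends on the rounding, and the authors measure negative eigenvalues. The argument also concerns one rounding algorithm, whereas a generalization bound may use any point of the grid. This leads to our question: *how coarse can a randomly rotated grid be and still contain a good model?*

The grid should at least have one point, on average, in the set of good weights. For squared error this is not enough, and scalar quantization needs an extra $\frac12\log_2(\pi e/6)\approx0.2546$ bits per parameter. For the usual sequential rounding, an ill-conditioned Hessian makes the overhead larger, without bound.

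We find that the grid itself behaves in the opposite way. Squared error is its worst case, and a widely spread spectrum removes the overhead altogether. Such losses have extremely thin sublevel sets, so a grid point close to the set may still be a bad model. Our results therefore place a grid point inside the set.

## 2 Background

### 2.1 Compression and Generalization

Consider a model $h$ with $N$ parameters and vocabulary size $V$, trained on $D$ tokens. Let $q$ be a quantization of $h$ with a prefix-free code of $bN$ bits. Finzi et al. (2025, Theorem 3.4) bound the tokenwise risk of a smoothed version of $q$ by
$$
R_{sq}\le \hat R_h+\mathcal C\log V+\Sigma\sqrt{\mathcal C}+\sqrt{2\mathcal C}+(\hat R_q-\hat R_h). \tag{1}
$$
Here $\hat R$ is the training loss, $\Sigma$ is an empirical loss variation, and $\mathcal C$ equals $(N/D)\,b\log 2$ plus a confidence term. We seek the smallest $b$ for which the quantization gap $\hat R_q-\hat R_h$ is at most a tolerance $Q$.

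### 2.2 Quantization in a Random Basis

Let $U$ be a Haar orthogonal matrix and let $u$ be an independent uniform dither in $[0,1)^N$. The *random grid* is
$$
\Gamma=U(\mathbb Z^N+u).
$$
Its law is invariant under rigid motions. A quantized model with step size $\delta$ is a point $\delta U(z+u)$, stored by entropy coding the integers $z_i$ separately.

We write $|A|$ for the volume of a set and $B_r$ for the centered ball of radius $r$. All sets are bounded and Borel. The expected number of points of $\delta\Gamma$ in $A$ is $|A|/\delta^N$. When this number is $2^{\Delta N}$, we call $\Delta$ the *overhead*. By Markov's inequality, no translation-invariant random codebook can succeed with a fixed negative overhead. Set
$$
\Delta_*=\tfrac12\log_2(\pi e/6)=0.2546\ldots
$$

## 3 Quantization Bound

Our final bound, Theorem 3.4, has three components. The first controls the overhead for every set, and the second removes it for elongated sets. The third derives volume and elongation from the Hessian.

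### 3.1 Squared Error Is the Worst Case

**Theorem 3.1.** *There is an absolute constant $C_0$ such that, for each $\varepsilon>0$, we have $\mathbb P(\Gamma\cap A\ne\emptyset)\to1$ as $N\to\infty$, uniformly over sets $A\subset\mathbb R^N$ satisfying either of the following:*

1. *$|A|\ge C_0^N$.*
2. *$|A|\ge 2^{(\Delta_*+\varepsilon)N}$ and $A$ lies in a ball of radius $N^{3/4}$.*

The proof is in Appendices A.2 and A.3. The constant $\Delta_*$ cannot be lowered. The nearest grid point to the origin has squared norm $(1+o(1))N/12$, so $\Gamma$ misses a ball of volume $2^{(\Delta_*-\varepsilon)N}$ with probability tending to one.

The proof exposes one grid direction at a time. It cuts $A$ along the grid hyperplanes and stacks the slices into a set of one dimension less. We show that the log-volume per dimension drifts upward whenever it exceeds $\Delta_*$ bits.

### 3.2 Elongated Sets Have No Overhead

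**Theorem 3.2.** *For each $\varepsilon>0$ there is $K\ge1$ such that $\mathbb P(\Gamma\cap A\neq\emptyset)\to1$, uniformly over sets $A\subset\mathbb R^N$ with*
$$
|A|\ge e^{\varepsilon N}\qquad\text{and}\qquad |A\cap(y+B_{K\sqrt N})|\le K^{-N}|A|\quad\text{for all }y.
$$

The proof is in Appendix A.4. Informally, a set that is spread over many grid cells is insensitive to their cubical shape.

### 3.3 From the Hessian Spectrum to Volume

**Lemma 3.3.** *Let $\Omega\subset\mathbb R^N$ be bounded and open. Let $W$ be $C^2$ near $\overline\Omega$, negative in $\Omega$ and zero on $\partial\Omega$, with minimum $-Q$ over $\Omega$. Suppose that throughout $\Omega$ the $i$-th largest eigenvalue of $\nabla^2W$ is at most $a_i>0$. Define*
$$
\mathcal V=\frac{|B_{\sqrt{2Q}}|}{\prod_i\sqrt{a_i}},\qquad \Pi(t)=\prod_i\sqrt{1+ta_i}.
$$
*Then $|\Omega|\ge\mathcal V$. Moreover, for every compact $S$ and every $t>0$,*
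$$
|\Omega\setminus S|\ge\mathcal V-\frac{|S+B_{\sqrt{2Qt}}|}{\Pi(t)}.
$$

The proof is in Appendix A.5. The first inequality says that the quadratic has the smallest sublevel sets among losses obeying the eigenvalue bounds. The second says that this volume cannot all sit in a few balls.

### 3.4 Bits per Parameter for a Nonconvex Loss

Let $\theta$ be the trained weights, which need not be a critical point. Suppose the loss $\mathcal L$ is $C^2$ near the closed ball $\theta+B_r$. On that ball, suppose that $|\nabla\mathcal L|\le G$ and that the $i$-th largest Hessian eigenvalue is at most $\lambda_i$, where $\lambda_1\ge\dots\ge\lambda_N\ge0$. Negative eigenvalues are unrestricted.

Put $a_i=\lambda_i+2Q/r^2$, let $\bar a$ be the geometric mean of the $a_i$, and fix $\rho\ge|\theta|+r$. Define the *Occam rate* and the *spectral spread* by
$$
b_0=\frac1{2N}\sum_i\log_2\frac{\rho^2a_i}{2Q},\qquad \Lambda=\frac1{2N}\sum_i\log_2\Big(1+\frac{a_i}{\bar a}\Big).
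$$

**Theorem 3.4.** *For each $\Delta>0$ there is $\Lambda_0(\Delta)<\infty$, with $\Lambda_0(\Delta)=0$ for $\Delta>\Delta_*$, such that the following holds. Consider losses as above with $N\to\infty$. Assume that $\Lambda\ge\Lambda_0(\Delta)$, that $b_0\le\frac15\log_2N$, and that $Gr/Q$ and $\lambda_1r^2/Q$ are at most polynomial in $N$. Choose $\delta$ with $\mathcal V/\delta^N=2^{(\Delta+o(1))N}$, where $\mathcal V$ is as in Lemma 3.3.*

*With probability $1-o(1)$, the grid $\delta\Gamma$ contains a point $\hat\theta$ with $\mathcal L(\hat\theta)\le\mathcal L(\theta)+Q$ whose coordinates can be entropy coded with*
$$
b\le\underbrace{b_0}_{\text{Occam rate}}+\underbrace{\Delta}_{\text{overhead}}+o(1)
$$
*bits per parameter.*

The proof is in Appendix A.6. The decoder needs only $U,u,\delta,\rho$ and knows nothing about the Hessian.

Both ends of the range of $\Delta$ are sharp. For a quadratic minimized at $\theta$ with $\lambda_Nr^2/Q\to\infty$, the good weights have volume $\mathcal Ve^{o(N)}$. Hence no $\Delta<0$ works, and for equal eigenvalues no $\Delta<\Delta_*$ works.

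## 4 Implications for Generalization Bounds

Take $\mathcal L$ to be the training loss, and draw $(U,u)$ independently of the data. If $\delta$, $\rho$ and their inverses are polynomially bounded, we can round them to powers of $1+1/N$ and transmit them in $O(\log N)$ bits. At a fixed ratio $N/D$, Theorem 3.4 then supplies a model for (1) with
$$
\hat R_q-\hat R_h\le Q,\qquad \mathcal C\le\frac ND(b_0+\Delta)\log2+o(1).
$$
At the compute-optimal ratio $N/D=1/20$, the overhead need never contribute more than $0.009$ to $\mathcal C$.

For comparison, the quadratic argument of Finzi et al. takes coordinates in $[0,1]$ and arrives at
$$
b\le\log_2\frac{\operatorname{Tr}H^{1/2}}{\sqrt{NQ}}+\tfrac12\log_2\log N+O(1).
$$
When $|\theta|\le\sqrt N$, we may take $r=\sqrt N$ and $\rho=2\sqrt N$. Theorem 3.4 and Jensen's inequality then give, for large $N$,
$$
b\le\log_2\Big(1+\frac{\sum_i\sqrt{\lambda_i}}{\sqrt{2NQ}}\Big)+1.26.
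$$
So a law of this form holds for the true loss, without the $\log\log N$ term. Theorem 3.4 is stronger still, since it depends on the geometric mean of the regularized eigenvalues.

## 5 Additional Related Work

**Post-training quantization.** The constant $\Delta_*$ for squared error is due to Gish and Pierce (1968). Dithered quantizers were analyzed by Ziv (1985) and Zamir and Feder (1992). QuIP (Chee et al., 2023) combines random rotations with the sequential rounding of GPTQ (Frantar et al., 2023).

For quadratic losses at high rate, Ordentlich and Polyanskiy (2026, arXiv:2605.13768) show that the overhead of GPTQ is $\Delta_*$ plus a term that can be arbitrarily large. Li (2026, arXiv:2611.01669) studies this gap after random rotation. WaterSIC (Lifar et al., 2026) attains $\Delta_*$ by giving the decoder information about the Hessian. Harbuzova, Ordentlich and Polyanskiy (2026, arXiv:2602.05790) come within 0.11 bit of the optimal rate for all quadratics at once, using an unstructured codebook. We use a scalar grid with one step size, for an arbitrary loss fixed before the rotation is drawn.

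**Random lattices.** Rogers and Schmidt showed that a Haar–Siegel lattice meets arbitrary sets with no overhead (see Ordentlich, Regev and Weiss, arXiv:2006.00340). There the shape of the lattice is random, while we only move $\mathbb Z^N$ rigidly. Banaszczyk and Szarek (1997) treat fixed lattices and convex sets of Gaussian measure at least $1/2$.

Our proof borrows several ideas. Exposing one random hyperplane at a time appears in Klartag and Regev (2011). The use of a transport map follows Gromov's proof of the isoperimetric inequality. The second moment estimate is in the spirit of Kendall (1948), Kolountzakis and Wolff (1999) and Kovrijkine (2001). Karasev, Petrunin and Plakhov (2026, arXiv:2606.10608) prove that balls minimize the mean shadow, which corresponds to stacking all slices rather than integer ones.

**Volume and description length.** The Occam factor (MacKay, 1992) estimates the volume of good weights by a quadratic approximation. Urdshals et al. (2025, arXiv:2510.12077) compare the volume of a sublevel set with that of a grid cell, as a surrogate for successful quantization. Theorems 3.1 and 3.2 justify such a comparison in a random basis.

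## 6 Discussion

A randomly rotated grid is never more than about a quarter of a bit per parameter from the volume bound, and it approaches that bound as the spectrum spreads. The growing overhead of sequential rounding on ill-conditioned losses therefore comes from the search procedure. The grid already contains a good point.

Our results have several limitations. They prove that a good point exists but give no efficient way to find it. They are asymptotic, with unquantified $o(1)$ terms, and we report no experiments. The eigenvalue bounds must hold on a ball, which measurements at one checkpoint cannot certify. Finally, $\Lambda\le b_0+\frac12$, so the overhead vanishes only at high rates, and we do not show that $b$ itself tends to zero with scale.

## A Proofs

### A.1 Tools

Let $\omega$ be uniform on the unit sphere of $\mathbb R^n$, and let $\phi_n(y)=\mathbb Ee^{iy\omega_1}$. Let $P_t$ denote convolution with $\mathcal N(0,tI)$, and let $\Phi$ be the standard normal distribution function. Fourier transforms use the kernel $e^{-2\pi i\langle x,y\rangle}$. By Plancherel's theorem,
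$$
g_A(t):=\frac{\mathbb E|A\cap(A+t\omega)|}{|A|}=\int\phi_n(2\pi t|y|)\,d\nu_A(y), \tag{2}
$$
where $\nu_A$ is the probability measure with density $|\hat1_A|^2/|A|$.

Besides Gaussian and spherical concentration, we use the following results.

* **(T1)** (Diaconis and Freedman, 1987.) Any fixed number of coordinates of $\sqrt n\,\omega$ are within $O(1/n)$ in total variation of independent standard Gaussians. In particular, $\phi_n(y)=e^{-y^2/2n}+O(1/n)$ uniformly in $y$.
* **(T2)** (Riesz; Brascamp, Lieb and Luttinger, 1974.) For nonnegative functions, $\int f_0(x_1+\dots+x_k)\prod_i f_i(x_i)\,dx$ does not decrease when all are replaced by their symmetric decreasing rearrangements.
* **(T3)** (Brenier, 1991; McCann, 1997; Caffarelli, 2000.) Let $f$ be a smooth positive density with finite variance and $\nabla^2(-\log f)\preceq I/\tau$. The optimal transport map $T$ from $f$ to $\mathcal N(0,sI)$ is the gradient of a convex function and is $\sqrt{s/\tau}$-Lipschitz. It satisfies the Jacobian equation almost everywhere. Any coupling with finite second moments supported on its graph is optimal.
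* **(T4)** (Talagrand, 1996.) $W_2^2(\mu,\mathcal N(0,sI))\le2s\,\mathrm{KL}(\mu\,\|\,\mathcal N(0,sI))$.
* **(T5)** (Bakry and Ledoux, 1996.) The function $\Phi^{-1}(P_t1_A)$ is $t^{-1/2}$-Lipschitz.
* **(T6)** (Hardy, 1920.) Fix $n\ge5$ and let $c_n=\pi^{n/2}/(n/2-1)!$. As $m\to\infty$, the number of $z\in\mathbb Z^n$ with $|z|^2=m$ is $c_nm^{n/2-1}(\mathfrak S_n(m)+o(1))$. The Gauss sum bound gives $|\mathfrak S_n(m)-1|\le\sum_{q\ge3}q(2/q)^{n/2}$.

We start with two technical lemmas.

**Lemma A.1.** *Let $n$ be large and $k\le n^{1/3}$. Let $S$ be a sum of $k$ independent vectors in $\mathbb R^n$, each with density at most $(2\pi es)^{-n/2}$. For all $t>0$,*
$$
\mathbb E|\phi_n(2\pi t|S|)|\le2(26st^2)^{-2k}.
$$

*Proof.* With $\nu=n/2-1$, we have $\phi_n(y)=\nu!\,(2/y)^\nu J_\nu(y)=\prod_l(1-y^2/j_l^2)$. The Bessel zeros satisfy $j_l>\nu$ and $\sum_lj_l^{-2}=1/(2n)$. So $0\le\phi_n(y)\le e^{-y^2/2n}$ for $0\le y\le\nu$. For $y\ge\nu$, the bound $|J_\nu|\le1$ gives $|\phi_n(y)|\le(0.8\nu/y)^\nu$. In both ranges,
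$$
|\phi_n(y)|\le\big(4kn/(ey^2)\big)^{2k}. \tag{3}
$$

Convolutions of symmetric decreasing functions are symmetric decreasing. So by (T2), $\mathbb E|S|^{-4k}$ is largest when each summand is uniform on the centered ball of volume $(2\pi es)^{n/2}$. That ball has squared radius $s(n+\log(\pi n)+o(1))$, so its uniform density is at most $n$ times the density of $\mathcal N(0,sI)$.

By Cauchy–Schwarz and the chi-squared tail bound, the event $|S|^2\le0.97ksn$ contributes at most $n^ke^{-cn}(2/(ksn))^{2k}$. Hence $\mathbb E|S|^{-4k}\le2(0.97ksn)^{-2k}$. Combine this with (3) and $0.97\pi^2e>26$. ∎

**Lemma A.2.** *Let $n\ge5$ and $\beta\ge0$, and let $\psi(t)=c_nt^{n/2-1}|A|\,g_A(\sqrt t)$ for $t\ge0$. The Fourier transform of $\psi(t)e^{-\beta t}$ at $k$ has modulus at most*
$$
\min\{I_\beta,\ |A|(2|k|)^{-n/2}\},\qquad I_\beta=\iint_{A\times A}e^{-\beta|x-x'|^2}\,dx\,dx'.
$$

*Proof.* In polar coordinates, the transform equals $\iint_{A\times A}e^{-(\beta+2\pi ik)|x-x'|^2}$, which gives the first bound. For $\beta>0$, convolution with this kernel has $L^2$ operator norm $(\pi/|\beta+2\pi ik|)^{n/2}$, which gives the second. The case $\beta=0$ follows by continuity. ∎

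### A.2 Folding and Theorem 3.1(1)

Let $A\subset\mathbb R^n$ have volume $e^{nR}=(2\pi es)^{n/2}$. Thus $s=1/12$ corresponds to overhead $\Delta_*$. Let $\omega$ be the first grid direction, and now let $u\in[0,1)$ denote its offset. For $v\in\omega^\perp$ define
$$
Z(v)=\#\{z\in\mathbb Z: v+(z+u)\omega\in A\},\qquad A'=\{Z>0\}.
$$
We call $A'$ the *fold* of $A$. Given $(\omega,u)$, the remaining directions and offsets form a random grid in $\omega^\perp$. That grid meets $A'$ exactly when the original grid meets $A$.

Put
$$
F=\frac{|A'|}{|A|},\qquad M=\frac{\int Z}{|A|},\qquad J=\frac{\int Z^2}{|A|},\qquad \xi=R+\log F.
$$
Then $M^2/J\le F\le M$ and $\mathbb EM=1$. Folding changes $R$ to $R+\xi/(n-1)$.

**Lemma A.3.** *For large $n$ and all $s\ge1/12$, the event $\mathcal G=\{|M-1|\le\frac12(12s)^{-2}\}$ has probability at least $1-n^{-2}$. Also $\mathbb EJ\le1+3.5\sqrt s$.*

*Proof.* Let $X$ have the uniform law $\mu$ on $A$. As a function of $u$, $M$ is the density of $\langle\omega,X\rangle$ modulo one. So $|M-1|\le\sum_{j\ne0}|\hat\mu(j\omega)|$ almost surely.

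Take $p=\lceil20\log n\rceil$. We have $\mathbb E|\hat\mu(j\omega)|^{2p}=\mathbb E\phi_n(2\pi j|S|)$, where $S$ is a signed sum of $2p$ independent copies of $X$. By Lemma A.1,
$$
\|M-1\|_{2p}\le2^{1/(2p)}\sum_{j\neq0}(26sj^2)^{-2}\le0.47(12s)^{-2}.
$$
Markov's inequality gives $\mathbb P(\mathcal G^c)\le0.94^{2p}\le n^{-2}$.

Next, $\mathbb EJ=\sum_{j\in\mathbb Z}g_A(j)$. The density $f_y$ of $\langle\omega,y\rangle$ is symmetric and unimodal, so Poisson summation gives
$$
\sum_j\phi_n(2\pi j|y|)=\sum_{m\in\mathbb Z}f_y(m)\le1+f_y(0)=1+\int_{\mathbb R}\phi_n(2\pi t|y|)\,dt.
$$
Integrating against $\nu_A$ yields $\mathbb EJ\le1+\int_{\mathbb R}g_A$. Fubini's theorem applies by (3), since $1/|y|$ is $\nu_A$-integrable.

The integral $\int g_A$ is proportional to $\iint_{A\times A}|x-x'|^{1-n}$, so by (T2) it is largest for a ball. For a ball of radius $r_0$, it is the mean length of the chord through a uniform point in a fixed direction. By Cauchy–Schwarz this is at most $2r_0\sqrt{3/(n+2)}=(1+o(1))\sqrt{12s}$. ∎

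**Drift at large volume.** We have $e^{-\xi}\le J/(M^2\sqrt{2\pi es})$ and $3.5/\sqrt{2\pi e}<0.85$. So there is an absolute constant $s_1\ge1$ with $\mathbb E[e^{-\xi}\mid\mathcal G]\le0.86$ for $s\ge s_1$ and large $n$. Define
$$
R_1=\tfrac12\log(2\pi es_1),\qquad \bar\xi=\min(\xi,R_1+5)\,1_{\mathcal G}.
$$
On $\mathcal G$ we have $\bar\xi\ge-\log(e^{-\xi}+e^{-5})$. Also $\mathbb E[e^{-\xi}1_{\mathcal G}]\le7$ whenever $s\ge1/12$. Using Jensen's inequality for the first bound, we obtain
$$
\mathbb E\bar\xi\ge0.1\quad(s\ge s_1),\qquad\mathbb E\bar\xi^2\le C\quad(s\ge1/12). \tag{4}
$$

*Proof of Theorem 3.1(1).* Take $C_0=e^{R_1+1}$ and fix a large $n_1$. Fold from dimension $N$ down to $n_1$, stopping if $\mathcal G$ fails or $R$ drops below $R_1$.

The centered increments $(\bar\xi-\mathbb E[\bar\xi\mid\text{past}])/(n-1)$ sum to a martingale of variance $O(1/n_1)$. With probability $1-O(1/n_1)$, this martingale stays above $-1$ and $\mathcal G$ never fails. In that case (4) shows that we never stop. The final set $A_1\subset\mathbb R^{n_1}$ then has $R\ge0.1\log(N/n_1)$, so $|A_1|\to\infty$.

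Let $\mathsf N$ count the grid points in $A_1$. Then $\mathbb E\mathsf N=|A_1|$, and by (T6),
$$
\mathbb E\mathsf N^2=|A_1|\sum_{z\in\mathbb Z^{n_1}}g_{A_1}(|z|)\le(1+\eta_{n_1})\sum_{m\ge1}\psi(m)+C_{n_1}|A_1|,
$$
where $\eta_{n_1}\to0$ as $n_1\to\infty$. The function $\psi$ is continuous with compact support. Poisson summation and Lemma A.2 therefore give $\sum_m\psi(m)\le|A_1|^2+|A_1|$.

Hence $\mathbb P(\mathsf N>0)\ge(1+\eta_{n_1})^{-1}-o(1)$. Let $N\to\infty$ and then $n_1\to\infty$. ∎

### A.3 The Sharp Drift and Theorem 3.1(2)

Let $\gamma_s$ be the density of $\mathcal N(0,s)$. For a window $w:\mathbb R\to[0,1]$ and $\kappa>0$, define
$$
h_\kappa^w(u)=\frac1\kappa\sum_{z\in\mathbb Z}(w\gamma_s)\Big(\frac{z+u}\kappa\Big).
$$
Write $h_\kappa$ when $w=1_{[-1/2,1/2]}$.

**Lemma A.4.** *For $\kappa\ge1$ and $s\ge1/12$,*
$$
\int_0^1\log h_\kappa\ge-\tfrac12\log(2\pi es)+\tfrac14\Big(1-\frac1{12s}\Big).
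$$

*Proof.* Let $q$ be the density of $\kappa^{-1}U_1+(1-\kappa^{-1})U_2$, with $U_1,U_2$ independent and uniform on $[-\frac12,\frac12]$. Multiplying this variable by $\kappa$ gives one that is uniform modulo one. So the weights $\kappa^{-1}q((z+u)/\kappa)$ sum to one over $z$, and Jensen's inequality gives $\int_0^1\log h_\kappa\ge\int q\log(\gamma_s/q)$.

Let $a=\max(\kappa^{-1},1-\kappa^{-1})$ and $v=a^2+(1-a)^2\ge\frac12$. The trapezoidal density $q$ has variance $v/12$ and entropy
$$
\log a+\frac{1-a}{2a}\ge-\frac{1-a}2\ge\frac{v-1}2.
$$
Here we used $\log a\ge(a-1/a)/2$ and $a\ge\frac12$. Therefore $\int q\log(\gamma_s/q)\ge-\frac12\log(2\pi es)+\frac v2(1-\frac1{12s})$. ∎

**Lemma A.5.** *Uniformly over $A\subset B_{n^{4/5}}$ with $1/12\le s\le s_1$,*
$$
\mathbb E\bar\xi\ge\tfrac14\Big(1-\frac1{12s}\Big)-o(1).
$$

*Proof.* Fix a small $\eta>0$ and put $\epsilon=\sqrt\eta/2$. Fix $\tau\le\eta^2/48$ so small that $\sum_{j\ge1}e^{-\epsilon^2j^2/(16\tau)}\le\eta$. Below, "with high probability" means with probability $1-o(1)$ for these fixed constants.

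Let $X$ be uniform on $A$, let $\zeta$ be a standard Gaussian vector, and put $Y=X+\sqrt\tau\zeta$. The density of $Y$ is $P_\tau1_A/|A|$, which satisfies the hypothesis of (T3). Let $T$ be its transport map to $\mathcal N(0,sI)$, and set
$$
V=T(Y),\qquad\kappa=\frac{\langle X,V\rangle}{|V|^2},\qquad c=X-\kappa V.
$$
The plan is to use $\langle\omega,V\rangle$ to select a part of $A$ whose slices do not overlap.

**Step 1: $\kappa\ge1-\eta$ with high probability.** Suppose the event $\langle Y,V\rangle\le(1-\eta/3)sn$ has probability bounded below along a sequence of sets, and condition on it.

The conditional entropy of $Y$ is at least $\log|A|-O(1)$. Expanding the square in (T4) then gives a coupling of $Y$ with $V_0\sim\mathcal N(0,sI)$ such that $\mathbb E\langle Y,V_0\rangle\ge sn-O(1)$. Also by (T4), the conditional law of $V$ is within $O(1)$ of the law of $V_0$ in $W_2$.

Gluing these couplings couples the conditional laws of $Y$ and $V$ with mean inner product at least $sn-O(n^{4/5})$. This contradicts the optimality of $T$. So $\langle Y,V\rangle>(1-\eta/3)sn$ with high probability. The claim follows from $|V|^2=(1+o(1))sn$ and $\sqrt\tau|\zeta||V|\le(\eta/2+o(1))sn$.

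**Step 2: overlaps are rare.** Let $\ell(x)=\langle\omega,T(x+\sqrt\tau\zeta)\rangle$, which is nondecreasing in the direction $\omega$. Call $x\in A$ *bad* if, for some integer $j\ge1$,
$$
x+j\omega\in A\quad\text{and}\quad\ell(x+j\omega)-\ell(x)\le1-2\eta.
$$
We show that $X$ is bad with probability at most $\eta+o(1)$. Put $H_t=-\Phi^{-1}(P_t1_A)$ and consider two cases.

*Thin points: $H_{2\tau}(X)>\epsilon\sqrt n$.* For any set $S$ of positive volume and any $t>0$, (2), (T1) and Jensen's inequality give
$$
g_S(j)\le\Big(\sup_SP_t1_S\Big)^{\min(1,\,j^2/(nt))}+O(1/n). \tag{5}
$$
Suppose $X$ is thin, $j\le n^{1/4}$ and $X+j\omega\in A$. By (T5), both points lie in $S=\{x\in A:H_{2\tau}(x)>\epsilon\sqrt n/2\}$. On this set $P_{2\tau}1_S\le e^{-\epsilon^2n/8}$. By (5) and the choice of $\tau$, these $j$ contribute probability at most $\eta+o(1)$.

For $n^{1/4}<j\le2n^{4/5}$, apply (5) with $S=A$ and $t=e^2s$, for which $P_t1_A\le e^{-n/2}$. These $j$ contribute $o(1)$. Larger $j$ exceed the diameter of $A$.

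*Thick points: $H_{2\tau}(X)\le\epsilon\sqrt n$.* Given $X$, the variable $H_\tau(Y)$ is a 1-Lipschitz function of $\zeta$. If its median $m_0$ is nonnegative, Gaussian isoperimetry gives
$$
\Phi(-\epsilon\sqrt n)\le P_{2\tau}1_A(X)=\mathbb E_\zeta\Phi(-H_\tau(Y))\le2\Phi(-m_0/\sqrt2).
$$
So $m_0\le1.5\epsilon\sqrt n$. By concentration and (T5), with high probability $H_\tau\le2\epsilon\sqrt n$ throughout $Y+B_1$. On that ball we also have $|T|^2=sn+o(n)$, since $T$ is Lipschitz. The Jacobian equation then gives
$$
\det\nabla T=(P_\tau1_A)\,e^{(|T|^2-sn)/(2s)}\ge e^{-\eta n/2-o(n)}.
$$
By the AM–GM inequality, $\operatorname{div}T\ge(1-\eta)n$ almost everywhere on the ball. The divergence theorem yields
$$
\mathbb E_\omega\langle\omega,T(Y+\omega)-T(Y)\rangle\ge1-\eta.
$$
The quantity averaged here is $\ell(X+\omega)-\ell(X)$, and it is $2\sqrt{s/\tau}$-Lipschitz in $\omega$. It therefore exceeds $1-2\eta$ with high probability. By monotonicity of $\ell$, $X$ is then not bad.

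**Step 3: selecting disjoint slices.** Let $w=1_{[-1/2+\eta,\,1/2-\eta]}$. For fixed $\omega$, let $m(u)$ be the density of $\langle\omega,X\rangle$ modulo one, with $(X,\zeta)$ weighted by $w(\langle\omega,V\rangle)$.

Fix $\zeta$. Each progression $v+(\mathbb Z+u)\omega$ contains at most one point of $A$ that is not bad and has $w(\ell)=1$, since the lower of two such points would be bad. Integrating over $v$ and $\zeta$ and using Step 2, we get
$$
\mathbb E(m(u)-F)_+\le\eta+o(1). \tag{6}
$$

**Step 4: identifying $m$.** Define
$$
\tilde m(u)=\mathbb E_{X,\zeta}\big[1_{\kappa\ge1-\eta}\,h_\kappa^w(u-\langle\omega,c\rangle)\big].
$$
We claim that
$$
\mathbb E|m(u)-\tilde m(u)|=o(1). \tag{7}
$$

*Fixed frequencies.* We use the two-copy argument of Diaconis and Freedman (1984). Up to $o(1)$, the $j$-th Fourier coefficient of $m-\tilde m$ is
$$
\mathbb E_{X,\zeta}\big[e^{-2\pi ij\langle\omega,c\rangle}D_\kappa(\langle\omega,V\rangle)\big],
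$$
where $D_\kappa(t)$ is $w(t)e^{-2\pi ij\kappa t}$ minus its mean under $\gamma_s$. Write the squared modulus using an independent copy $(V',c',\kappa')$.

We have $c\perp V$, $c'\perp V'$ and $|c|,|c'|\le n^{4/5}$, and $V,V'$ are exactly Gaussian. So with high probability $\langle V,V'\rangle$, $\langle c',V\rangle$ and $\langle c,V'\rangle$ are $o(n)$, while $|V|^2$ and $|V'|^2$ are $sn+o(n)$. The projection of $c-c'$ on the span of $V,V'$ then has norm $o(\sqrt n)$. Removing it changes the expectation over $\omega$ by $o(1)$. Call the remainder $c''$.

By (T1), the variables $\langle\omega,V\rangle$, $\langle\omega,V'\rangle$, $\langle\omega,c''\rangle$ are within $o(1)$ in total variation of independent variables, the first two having density $\gamma_s$. Since $D_\kappa$ is bounded and has mean zero, the coefficient tends to zero in $L^2(\omega)$.

*High frequencies.* The coefficients of $\tilde m$ are $O(1/|j|)$, because $w\gamma_s$ has bounded variation. For $m$, replace $w$ by a trigonometric polynomial close to it in $L^1(\gamma_{s_1})$. Since $\langle\omega,V\rangle$ has density $\gamma_s\le C\gamma_{s_1}$, this changes $m$ by an arbitrarily small amount in $L^1$, uniformly in $n$.

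A term $e^{i\alpha t}$ of the polynomial contributes the coefficient $\mathbb E_{X,\zeta}\,e^{-2\pi ij\langle\omega,X_j\rangle}$, where $X_j=X-\alpha V/(2\pi j)$. For fixed $\zeta$ and $|j|$ above a constant, the map $X\mapsto X_j$ is the identity plus a $\frac12$-Lipschitz map. So $X_j$ has density at most $2^n/|A|$. By Lemma A.1 with $k=2$, the coefficient has mean square $O(j^{-8})$.

It follows that $m$ and $\tilde m$ are both approximated in $L^1(\omega,u)$ by their Fejér means, uniformly in $n$. Together with the fixed frequencies, this proves (7).

**Step 5: taking logarithms.** For $\kappa\ge1-\eta$ we have $\|h_\kappa^w-h_{\max(\kappa,1)}\|_1=O(\eta)$. The function $\log(\cdot+\sqrt\eta)$ is increasing, concave and $\eta^{-1/2}$-Lipschitz on $[0,\infty)$. So (6), (7), Jensen's inequality and Lemma A.4 give
$$
\mathbb E\log(F+\sqrt\eta)\ge-R+\tfrac14\Big(1-\frac1{12s}\Big)-O(\sqrt\eta)-o(1).
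$$
The event $\mathcal G^c$ contributes at most $\mathbb E[\sqrt M1_{\mathcal G^c}]\le1/n$ to the left side. On $\mathcal G$ we have $\log(F+\sqrt\eta)-\log F\le4\sqrt\eta J$, which has mean $O(\sqrt\eta)$. Finally, $\bar\xi=\xi$ on $\mathcal G$, because $F\le\frac32$ and $R\le R_1$. Let $\eta\to0$. ∎

*Proof of Theorem 3.1(2).* Translate so that $A\subset B_{N^{3/4}}$. Fix a small $\alpha>0$ and fold down to dimension $\lceil\alpha N\rceil$. For large $N$, each fold lies in $B_{n^{4/5}}$.

While $R\ge(\Delta_*+\varepsilon/2)\log2$, Lemma A.5 and (4) give $\mathbb E\bar\xi\ge c_\varepsilon>0$, with $c_\varepsilon$ independent of $\alpha$. The stopped martingale has variance $O(1/(\alpha N))$, and $\mathcal G$ fails at some step with probability $O(1/(\alpha N))$.

So with probability $1-o(1)$ we never stop, and the final set has $R\ge c_\varepsilon\log(1/\alpha)$. Choose $\alpha$ so that this exceeds $\log C_0$, and apply part (1). ∎

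### A.4 Proof of Theorem 3.2

We may assume $\varepsilon\le1$, and by Theorem 3.1(1) that $|A|\le C_0^N$. Put $\alpha=\varepsilon/(2\log C_0)$ and $d=\lfloor\alpha N\rfloor$. Constants $C$ depend only on $\varepsilon$. We will choose $L$ large, then $t_0$ small, then $K$ large.

For $d\le n\le N$, expose $N-n$ grid directions and their offsets. For $v$ in the remaining subspace, let $Z_n(v)$ count the points of the exposed grid whose sum with $v$ lies in $A$. The set $\{Z_n>0\}$ is the iterated fold of $A$. Averaging over the offsets and the rotation gives
$$
\mathbb E\|Z_n\|_2^2=|A|\sum_{z\in\mathbb Z^{N-n}}g_A(|z|),\qquad
\mathbb E\|P_1Z_n\|_2^2=|A|\,\mathbb E\sum_{z\in\mathbb Z^{N-n}}g_A(|(z,y)|), \tag{8}
$$
where $y\sim\mathcal N(0,2I_n)$.

**Step 1: second moments.** Fourier inversion in Lemma A.2, in dimension $N$, gives $\psi(x)e^{-\beta x}\le2I_\beta^{1-2/N}|A|^{2/N}$. Take $x=t^2N$ and $\beta=1/(2t^2)$. The hypothesis on $A$ gives $I_\beta\le|A|^2(K^{-N}+e^{-NK^2/(2t^2)})$. Therefore
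$$
g_A(t\sqrt N)\le C^Nt^{2-N}\cdot\begin{cases}K^{-N/2},&t\le\sqrt K,\\1,&t>\sqrt K.\end{cases}
$$
At most $C^N(1+t)^{N-n}$ vectors $z$ have $|z|\le t\sqrt N$. Summing over dyadic ranges of $t$, the terms of (8) with argument at least $t_0\sqrt N$ contribute at most $(C/t_0)^NK^{-\alpha N/4}$.

For small $t_0$ there are at most $e^{\varepsilon N/5}$ other terms, and $g_A\le1$. In the second sum they occur only when $|y|\le t_0\sqrt N$, which has probability at most $(Ct_0)^n$.

Given $L$, we can thus choose $t_0$ and $K$ so that, by Markov's inequality, with probability $1-o(1)$,
$$
\|Z_n\|_2^2\le e^{\varepsilon N/4}|A|\quad\text{and}\quad\|P_1Z_n\|_2^2\le L^{-N}\qquad\text{for all }d\le n\le N. \tag{9}
$$

**Step 2: the mass survives.** Let $m_n=\int Z_n$ and $\mu_n=Z_n/m_n$. Condition on the exposed directions and offsets. Suppose that (9) holds at $n$ and that $m_n\ge e^{-\varepsilon(N-n)/8}|A|$. Then
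$$
\|\mu_n\|_2^2\le e^{-\varepsilon N/2},\qquad\|P_1\mu_n\|_2^2\le L^{-n}.
$$
The difference of two independent samples from a density $f$ has density at most $\|f\|_2^2$. Apply Lemma A.1 to $p=\lceil20\log n\rceil$ such differences, once for $\mu_n$ and once for $P_1\mu_n$. For the next grid direction $\omega$, this gives
$$
\|\hat\mu_n(j\omega)\|_{2p}\le Cj^{-2}\min\big(1,\ e^{2\pi^2j^2}L^{-2}\big).
$$
Choose $L$ so that the sum over $j\ne0$ is at most $\varepsilon/32$.

As in Lemma A.3, $|m_{n-1}/m_n-1|\le\sum_{j\neq0}|\hat\mu_n(j\omega)|$. So, except with probability $2^{-2p}\le n^{-2}$, we have $m_{n-1}\ge(1-\varepsilon/16)m_n\ge e^{-\varepsilon/8}m_n$.

Since $m_N=|A|$, the induction reaches $n=d$ with probability $1-o(1)$. Then
$$
|\{Z_d>0\}|\ge\|\mu_d\|_2^{-2}\ge e^{\varepsilon N/2}\ge C_0^d,
$$
and Theorem 3.1(1) applies in dimension $d$. ∎

### A.5 Proof of Lemma 3.3

Set $W=0$ outside $\Omega$, and define
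$$
W_t(y)=\min_x\Big[W(x)+\frac{|x-y|^2}{2t}\Big],\qquad\Omega_t=\{W_t<0\}.
$$
By standard properties of the Hopf–Lax formula (Cannarsa and Sinestrari, 2004), $W_t$ is Lipschitz in $(t,y)$ and semiconcave in $y$. It satisfies $\partial_tW_t=-\frac12|\nabla W_t|^2$ almost everywhere.

For $y\in\Omega_t$, any minimizer $x$ lies in $\Omega$ and has $|x-y|\le\sqrt{2Qt}$. So $|\nabla W_t|\le\sqrt{2Q/t}$ on $\Omega_t$.

Let $H=\nabla^2W(x)$, let $H_+$ be its positive part, and put $E=(I+tH_+)^{-1}$. Using $x+Eh$ as a competitor for $W_t(y+h)$ shows that, wherever $W_t$ is twice differentiable,
$$
\nabla^2W_t(y)\preceq EHE+(I-E)^2/t\preceq H_+(I+tH_+)^{-1}.
$$
The singular part of the Hessian of a semiconcave function is nonpositive. Hence, as measures on $\Omega_t$,
$$
\operatorname{Tr}\nabla^2W_t\le\sum_i\frac{a_i}{1+ta_i}=\frac{2\Pi'(t)}{\Pi(t)}.
$$

Let $\chi:\mathbb R\to[0,1]$ be smooth and nondecreasing, and zero on a neighborhood of $(-\infty,0]$. Put $\omega_t(y)=\chi(\operatorname{dist}(y,S)-\sqrt{2Qt})$, or $\omega_t=1$ if $S$ is empty. Integration by parts gives
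$$
\frac d{dt}\int\chi(-W_t)\,\omega_t=\frac12\int\chi(-W_t)\,\omega_t\operatorname{Tr}\nabla^2W_t+\int\chi(-W_t)\Big(\partial_t\omega_t+\tfrac12\langle\nabla W_t,\nabla\omega_t\rangle\Big).
$$
The last integrand is nonpositive by the gradient bound. So $\Pi(t)^{-1}\int\chi(-W_t)\,\omega_t$ is nonincreasing in $t$.

Let $\chi$ increase to $1_{(0,\infty)}$. We find that $|\Omega_t\setminus(S+B_{\sqrt{2Qt}})|/\Pi(t)$ is nonincreasing and at most $|\Omega\setminus S|$.

The set $\Omega_t$ contains the open ball of radius $\sqrt{2Qt}$ around a minimizer of $W$, and $|B_{\sqrt{2Qt}}|/\Pi(t)\to\mathcal V$ as $t\to\infty$. Monotonicity with $S=\emptyset$ therefore gives $|\Omega_t|/\Pi(t)\ge\mathcal V$ for all $t$. Both claims follow. ∎

### A.6 Proof of Theorem 3.4

**A set of good weights.** Choose a convex $C^2$ function $\sigma$ that vanishes on $(-\infty,0]$, has $\sigma'=1$ on $[Q/N,\infty)$, and satisfies $\sigma''\le2N/Q$. On $\theta+B_r$ define
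$$
W(x)=\sigma\big(\mathcal L(x)-\mathcal L(\theta)\big)+Q|x-\theta|^2/r^2-Q(1-1/N),\qquad\Omega=\{W<0\}.
$$
The closure of $\Omega$ lies inside the ball, and $\mathcal L\le\mathcal L(\theta)+Q$ on $\Omega$.

The Hessian of $W$ is $\sigma'\nabla^2\mathcal L+(2Q/r^2)I$ plus a positive semidefinite term of rank at most one. By interlacing, its ordered eigenvalues are at most $a_1+2NG^2/Q,\ a_1,\dots,a_{N-1}$. Using this list and the depth $Q(1-1/N)$ changes $\mathcal V$ and $\Pi$ only by polynomial factors.

Rescale so that $\delta=1$. Lemma 3.3 gives $|\Omega|\ge2^{(\Delta+o(1))N}$. We also have
$$
|B_\rho|=2^{b_0N}\mathcal V=2^{(b_0+\Delta+o(1))N}. \tag{10}
$$

**The case $\Delta>\Delta_*$.** By (10), $r\le\rho=O(2^{b_0}\sqrt N)$, which is at most $N^{3/4}$ for large $N$. So Theorem 3.1(2) applies to $\Omega$.

**The case $\Delta\le\Delta_*$.** By Theorem 3.1(1), we may assume $|\Omega|\le C_0^N$. Take $K$ from Theorem 3.2 with $\varepsilon=\Delta/2$.

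As long as some closed ball of radius $K\sqrt N$ contains a volume greater than $K^{-N}$ of what remains of $\Omega$, remove that ball. This ends after at most $(C_0K)^N$ removals. Let $S$ be the union of the removed balls.

Take $t=1/\bar a$. Then $|B_{\sqrt{2Qt}}|=\mathcal V\le2^N$, so $\sqrt{2Qt}\le\sqrt N$. Hence $|S+B_{\sqrt{2Qt}}|\le(CK^2)^N$ for an absolute constant $C$, while $\Pi(t)=2^{\Lambda N}$.

Set $\Lambda_0=\log_2(2CK^2)$. Lemma 3.3 gives $|\Omega\setminus S|\ge2^{(\Delta+o(1))N}\ge e^{\varepsilon N}$. Every ball of radius $K\sqrt N$ meets $\Omega\setminus S$ in volume at most $K^{-N}\le K^{-N}|\Omega\setminus S|$. So Theorem 3.2 applies to $\Omega\setminus S$.

**The code.** In either case, with probability $1-o(1)$ there is a point $U(z+u)\in\Omega$, and it satisfies $|z+u|\le\rho$. Code each $z_i$ with probability proportional to $\exp(-N(z_i+u_i)^2/(2\rho^2))$.

The product of the $N$ normalizing constants has mean $(2\pi\rho^2/N)^{N/2}$ over $u$. With probability at least $1-1/N$, it is at most $N$ times its mean. The code length in bits is then at most
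$$
\frac N2\log_2\frac{2\pi e\rho^2}N+O(\log N)=\log_2|B_\rho|+O(\log N),
$$
which is $(b_0+\Delta+o(1))N$ by (10). ∎
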